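# Future Dependencies and the Size of Metric Logic Programs with Difference Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric equilibrium logic (MEL) adds deadlines and durations to Answer Set Programming. The known reduction of its formulas to step-by-step rules grows quadratically with the time bounds. Difference constraints remove this dependence, but comparing all pairs of states is quadratic in the length of the trace.

In this paper, we determine the optimal dependence on the length $\lambda$ and the largest time bound $n$, for finite traces with strictly increasing integer time points. Every metric formula $\varphi$, with arbitrary intervals, has a strongly faithful translation into a logic program with difference constraints of size $O(|\varphi|\,\lambda\log\min\{\lambda,n\})$. Conversely, a single rule with intervals $[0..n]$ and $[0..n{+}1]$ needs $\Omega(\lambda\log\min\{\lambda,n\})$ difference constraints, whatever auxiliary atoms and variables are used. The cause is a positive dependency on the future: for forward programs, which have none, $n$ is replaced in both bounds by the largest ratio between the right end and the length of an interval. Finally, eliminating the future dependency of our rule, with the same transition rules at every step, requires size $\Omega(\sqrt{n/\log n})$, even with difference constraints.

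## 1 Introduction

An action description that involves scheduling has to deal with defaults and with elapsed time. *Metric Equilibrium Logic* (MEL; Becker et al. 2024a) offers both. It combines Equilibrium Logic (Pearce 2006), the logical basis of Answer Set Programming (ASP), with temporal operators indexed by intervals. For instance,

$$\Box(\mathit{alarm}\to \mathit{ringing}\ \mathsf U_{\le 600}\ \mathit{reset})\tag{1}$$

says that an alarm rings until it is reset, which happens within 600 seconds.

There are two ways of passing such formulas to a solver. Diéguez et al. (2026) give a Tseitin-style reduction to rules that relate consecutive states. It covers binary operators with intervals $[0..n]$ and produces $\Theta(n^2)$ rules for each of them. Restating (1) in milliseconds thus multiplies its translation by about a million. They leave arbitrary intervals and dynamic operators open. They also argue that *future dependencies* should be avoided, so that a solver can derive each state from earlier ones.

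The second way fixes the length $\lambda$ of the trace and represents the time of state $k$ by an integer variable $t_k$, subject to difference constraints (Becker et al. 2026; Hahn et al. 2026). The unit of time no longer matters. However, testing $t_j-t_k$ against an interval for all pairs of states takes $\Theta(\lambda^2)$ constraints. In classical metric logic, clocks give encodings of linear size for intervals $[0..n]$ (Alur et al. 1996; Kindermann et al. 2013). One may hope for the same under answer set semantics.

In this paper, we show that this is impossible, that future dependencies are the reason, and what the optimal size is. Table 1 gives the bounds. A *forward program* has heads that refer to the present and uses future operators only under negation. The *sharpness* of an interval $[a..b]$ is $\lceil (b+1)/(b-a+1)\rceil$.

*Table 1. Worst-case size of the smallest encoding with difference constraints, for inputs with a bounded number of symbols, time bounds up to $n$, and strict traces of length $\lambda$.*

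| Input | Intervals starting at $0$ | Intervals of sharpness at most $r$, for $2\le r\le n+1$ |
|---|---|---|
| Forward programs | $\Theta(\lambda)$ | $\Theta(\lambda\log\min\{\lambda,r\})$ |
| Metric temporal or dynamic formulas | $\Theta(\lambda\log\min\{\lambda,n\})$ | $\Theta(\lambda\log\min\{\lambda,n\})$ |

So a future dependency makes a deadline $[0..n]$ as expensive as an exact delay $[n..n]$. The upper bounds in the last row preserve equilibrium models in every context. The lower bounds are unconditional, count only difference constraints, and need no context.

We also consider *present-centered* programs (Cabalar et al. 2018), the format suited to incremental solving, and extend them with difference constraints. Turning one fixed rule into this format requires size exponential in the number of digits of $n$.

To our knowledge, neither a quasi-linear encoding of all metric formulas with difference constraints nor a superlinear lower bound was known, even under classical semantics. Several ingredients come from elsewhere. Answering requests by sorting and unsorting is due to Nassimi and Sahni (1981). Splitting a sliding window into a suffix and a prefix is due to van Herk (1992) and Gil and Werman (1993). The role of sharpness is known from Alur et al. (1996) and Maler et al. (2006), where the number of clocks is linear in it. Our Lemma 5 is a variant of the bound on shifting graphs of Pippenger and Valiant (1976). Circuits for temporal logic are also studied in private monitoring (Koll et al. 2026).

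Section 2 fixes the source and target languages. Section 3 introduces three-valued circuits, from which Section 4 builds the translations. Section 5 presents the lower bounds, and Section 6 concludes. Proofs not given in the text are in the appendix.

## 2 Metric Logic of Here-and-There and Difference Constraints

An *interval* is a set $[a..b]$ or $[a..\omega)$ of natural numbers. The subscript $\le n$ stands for $[0..n]$, and a missing subscript for $[0..\omega)$. *Metric formulas* over an alphabet $\mathcal A$ are given by

$$\varphi::=p\mid\bot\mid\varphi\otimes\varphi\mid\circ_I\varphi\mid\varphi\,\mathsf U_I\,\varphi\mid\varphi\,\mathsf R_I\,\varphi\mid\bullet_I\varphi\mid\varphi\,\mathsf S_I\,\varphi\mid\varphi\,\mathsf T_I\,\varphi,$$

where $p\in\mathcal A$ and $\otimes\in\{\wedge,\vee,\to\}$. We let $\neg\varphi=\varphi\to\bot$, $\top=\neg\bot$, $\Box_I\varphi=\bot\,\mathsf R_I\,\varphi$ and $\blacklozenge_I\varphi=\top\,\mathsf S_I\,\varphi$. The size $|\varphi|$ counts atoms and connectives. A finite theory is identified with its conjunction. Logarithms are binary, and $\lambda\ge2$ throughout.

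**Semantics.** A *trace* $(H,T,\tau)$ of length $\lambda$ consists of sets $H_k\subseteq T_k\subseteq\mathcal A$ for $k\in[0..\lambda)$ and integers $0=\tau(0)<\dots<\tau(\lambda-1)$. It is *total* if $H=T$.

We use the three-valued semantics of Diéguez et al. (2026). On $\{0,1,2\}$, the operations $\wedge$ and $\vee$ are minimum and maximum, and $\bot$ is $0$. The value of $x\to y$ is $2$ if $x\le y$, and $y$ otherwise. The value $[\![p]\!]_k$ is $2$ if $p\in H_k$, it is $1$ if $p\in T_k\setminus H_k$, and it is $0$ otherwise. The value $[\![\circ_I\varphi]\!]_k$ is $[\![\varphi]\!]_{k+1}$ if $k+1<\lambda$ and $\tau(k+1)-\tau(k)\in I$, and $0$ otherwise. Further,

$$[\![\varphi\,\mathsf U_I\,\psi]\!]_k=\bigvee_{j:\ \tau(j)-\tau(k)\in I}\Big([\![\psi]\!]_j\wedge\bigwedge_{k\le i<j}[\![\varphi]\!]_i\Big).$$

For $\mathsf R_I$, exchange $\wedge$ and $\vee$. The operators $\bullet_I,\mathsf S_I,\mathsf T_I$ are the mirror images of $\circ_I,\mathsf U_I,\mathsf R_I$.

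The map $x\mapsto\neg\neg x$ commutes with all connectives. Hence $\neg\neg[\![\varphi]\!]_k$ is the value of $\varphi$ at $k$ in $(T,T,\tau)$, which is its classical value.

We write $\mathrm{MHT}(\varphi,\lambda)$ for the set of traces of length $\lambda$ with $[\![\varphi]\!]_0=2$. An *equilibrium model* of a set $\mathfrak S$ of traces is a total trace $(T,T,\tau)\in\mathfrak S$ such that $(H,T,\tau)\in\mathfrak S$ implies $H=T$. Those of $\mathrm{MHT}(\varphi,\lambda)$ form the set $\mathrm{MEL}(\varphi,\lambda)$.

**Programs with difference constraints.** A *difference constraint* has the form $x-y\le d$, with integer variables $x,y$ and $d\in\mathbb Z$. A *literal* is an atom or a difference constraint, possibly negated. A *rule* is an implication from a conjunction of literals to a disjunction of literals. A *program* is a finite set of rules.

An interpretation $(H,T,v)$ consists of sets of atoms $H\subseteq T$ and an integer valuation $v$ with $v(t_0)=0$. A constraint has value $2$ if $v$ satisfies it, and $0$ otherwise. Models and equilibrium models are defined as above, with $v$ in place of $\tau$. This is the semantics used by Becker et al. (2026) when all integer variables are required to be defined.

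The atoms $p_k$ and variables $t_k$, for $p\in\mathcal A$ and $k<\lambda$, are *visible*. All other symbols of a program are auxiliary. The *projection* of an interpretation is its visible part, read as a trace with $\tau(k)=v(t_k)$.

**Definition 1 (Encoding).** A program $P$ *encodes* $\varphi$ at length $\lambda$ if the projections of its equilibrium models are exactly the members of $\mathrm{MEL}(\varphi,\lambda)$.

It *strongly encodes* $\varphi$ if, in addition, the following holds for every set $\mathfrak C$ of traces of length $\lambda$. Projection is a bijection from the equilibrium models of $\{M\mid M\text{ is a model of }P\text{ with projection in }\mathfrak C\}$ onto those of $\mathrm{MHT}(\varphi,\lambda)\cap\mathfrak C$.

Taking for $\mathfrak C$ the models of another theory over $\mathcal A$ gives strong equivalence modulo auxiliary symbols.

## 3 Three-valued Circuits

A *circuit* is a finite sequence of the gates in Table 2. Each gate defines a new atom $\ell$ or a new variable $z$ from visible symbols and symbols defined earlier. The operands $\alpha,\beta$ are atoms, truth constants or difference constraints. The last gate selects $x+d$ if $\alpha\ne0$, and $y+e$ otherwise. The first three rows are the usual definitions in the style of Tseitin (1968), as used by Diéguez et al. (2026).

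*Table 2. Translation of gates.*

| Gate | Rules |
|---|---|
| $\ell:=\alpha\wedge\beta$ | $\ell\to\alpha$, $\quad\ell\to\beta$, $\quad\alpha\wedge\beta\to\ell$ |
| $\ell:=\alpha\vee\beta$ | $\alpha\to\ell$, $\quad\beta\to\ell$, $\quad\ell\to\alpha\vee\beta$ |
| $\ell:=(\alpha\to\beta)$ | $\ell\wedge\alpha\to\beta$, $\quad\neg\alpha\to\ell$, $\quad\beta\to\ell$, $\quad\alpha\vee\neg\beta\vee\ell$ |
| $z:=$ if $\alpha$ then $x+d$ else $y+e$ | $\alpha\to z-x\le d$, $\quad\alpha\to x-z\le-d$, $\quad\neg\alpha\to z-y\le e$, $\quad\neg\alpha\to y-z\le-e$ |

For a circuit $C$ with an output atom $\ell$, let $P_C$ consist of the rules of its gates, the fact $\ell$, and the facts $t_k-t_{k+1}\le-1$ for $k<\lambda-1$.

**Lemma 1.** Let $\mathfrak S$ be the set of traces on which the output of $C$ has value $2$. Projection is a bijection from the models of $P_C$ onto $\mathfrak S$. For every $\mathfrak S'\subseteq\mathfrak S$, it maps the equilibrium models of the preimage of $\mathfrak S'$ onto those of $\mathfrak S'$.

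**Networks.** A *record* is a tuple of atoms and variables. Two of its variables form its *key*, and keys are ordered lexicographically. A *comparator* computes a two-valued atom $s$ saying that two records are out of order, and exchanges them if so. Variables are exchanged by the last gate of Table 2, and atoms by expressions $(s\wedge\alpha)\vee(\neg s\wedge\beta)$. This costs $O(1)$ gates per field.

Fixed networks of $O(L\log L)$ comparators merge two sorted lists of total length $L$ (Batcher 1968), and sort any list of length $L$ (Ajtai et al. 1983). Running a network backwards with the same atoms $s$ undoes its permutation. Values computed in sorted order can therefore be *sent back* to the original positions.

**Window products.** A *monoid of cost $c$* has as elements some vectors in $\{0,1,2\}^d$, where $d\le c$. Its unit $\mathbf 1$ lies in $\{0,2\}^d$, and its product is computed by at most $c$ gates. Given elements $g_0,\dots,g_{\lambda-1}$, let

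$$W^I_k=\prod_{j:\ \tau(j)-\tau(k)\in I}g_j,$$

with factors in increasing order of $j$. An empty product is $\mathbf 1$. The set of factors depends on $\tau$, which is unknown when the circuit is built.

**Lemma 2.** Let $g_0,\dots,g_{\lambda-1}$ be computed by a circuit and lie in a monoid of cost $c$. Let $n\ge2$ bound the finite endpoints of $I$. Then all products $W^I_k$ can be computed with $O(c\,\lambda\log\min\{\lambda,n\})$ further gates.

The idea is to merge the states $d_j$ with records $o_k$ and $c_k$ that open and close the windows. For $\tau=(0,1,3,4)$ and $I=[2..3]$, this gives

$$d_0\ \ d_1\ \ o_0\ \ o_1\ \ d_2\ \ \underline{c_0}\ \ d_3\ \ c_1\ \ o_2\ \ o_3\ \ \underline{c_2}\ \ c_3 .$$

We mark some closing records so that each window contains exactly one mark. Two scans then compute the products towards and away from the marks. Here $W_1^I=g_2\cdot g_3$ is split at $c_0$.

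For two-valued inputs, sharpness takes the place of $n$. Unbounded intervals are given sharpness $1$.

**Lemma 3.** Let $\alpha_k,\beta_k$, for $k<\lambda$, be atoms of a circuit that take only the values $0$ and $2$. Let $r\ge2$ bound the sharpness of $I$. Then all values

$$\sigma^I_k(\alpha,\beta)=\bigvee_{j<k:\ \tau(k)-\tau(j)\in I}\Big(\beta_j\wedge\bigwedge_{j<i<k}\alpha_i\Big)$$

can be computed with $O(\lambda\log\min\{\lambda,r\})$ further gates.

Both lemmas also hold in mirrored form. Apply the construction to the reversed sequence with time points $-\tau(k)$, and store every integer negated. This turns $x-y\le d$ into $y-x\le d$, and $x+d$ into $x-d$.

## 4 Translation into Logic Programs with Difference Constraints

**Theorem 1 (Metric temporal formulas).** Let $\varphi$ be a metric formula, and let $n\ge2$ bound the finite endpoints in its binary operators. For every $\lambda$, some program with

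$$O(|\varphi|\,\lambda\log\min\{\lambda,n\})$$

rules, each with at most three literals, strongly encodes $\varphi$ at length $\lambda$.

*Proof.* By Lemma 1, it suffices to compute $[\![\mu]\!]_k$ for every subformula $\mu$ and every $k$. Boolean connectives, $\circ_I$ and $\bullet_I$ need $O(1)$ gates per position.

For $\mu=\chi\,\mathsf U_I\,\psi$, take the monoid $\{0,1,2\}^2$ with unit $(2,0)$ and product

$$(x,y)(x',y')=(x\wedge x',\ y\vee(x\wedge y')).$$

Let $g_j=([\![\chi]\!]_j,[\![\psi]\!]_j)$. By distributivity, the product is associative and

$$g_s\cdots g_e=\Big(\bigwedge_{s\le i\le e}[\![\chi]\!]_i,\ \ \bigvee_{s\le j\le e}\big([\![\psi]\!]_j\wedge\bigwedge_{s\le i<j}[\![\chi]\!]_i\big)\Big).$$

Let $a=\min I$. If $W^I_k$ has any factors, the positions from $k$ up to just before its first factor are those of $W_k^{[0..a-1]}$. The latter product is $\mathbf 1$ when $a=0$. Hence $[\![\mu]\!]_k$ is the conjunction of the first component of $W_k^{[0..a-1]}$ and the second component of $W_k^I$. This also holds if $W^I_k$ has no factors, since both sides are then $0$. Lemma 2 computes both products.

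Release is dual. Since and trigger use the mirrored lemma. ∎

In particular, (1) is encoded by $O(\lambda\log\lambda)$ rules, whatever the unit of time.

**Dynamic operators.** Metric dynamic formulas (Becker et al. 2024b) use modalities $\langle\rho\rangle_I$ and $[\rho]_I$. Here $I$ is an interval of $\mathbb Z$, and $\rho$ is built from a step and tests $\chi?$ by choice, sequence, star and converse. In three-valued terms, $\rho$ denotes a matrix indexed by positions. The step has value $2$ on pairs $(k,k+1)$, the test $\chi?$ has value $[\![\chi]\!]_k$ on $(k,k)$, and their other entries are $0$. The four constructors denote maximum, max–min product, reflexive transitive closure and transposition. Then

$$[\![\langle\rho\rangle_I\psi]\!]_k=\bigvee_j\big(\rho(k,j)\wedge[\![\psi]\!]_j\big),\qquad [\![\,[\rho]_I\psi]\!]_k=\bigwedge_j\big(\rho(k,j)\to[\![\psi]\!]_j\big),$$

where $j$ ranges over the positions with $\tau(j)-\tau(k)\in I$. Applying Lemma 2 to matrices gives the next result.

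**Theorem 2 (Metric dynamic formulas).** Let $\varphi$ be a metric dynamic formula, and let $n\ge2$ bound the absolute values of its finite endpoints. For every $\lambda$, some program of size $O(|\varphi|^3\lambda\log\min\{\lambda,n\})$ strongly encodes $\varphi$ at length $\lambda$.

**Programs without future dependencies.** The following class is a metric counterpart of past-present programs (Cabalar et al. 2023), with no restriction under negation.

**Definition 2 (Forward program).** A *body* is built from atoms and negated metric formulas by $\wedge,\vee,\bullet_I,\mathsf S_I$ and $\mathsf T_I$. A *forward program* is a finite set of formulas $\Box(B\to A)$, where $B$ is a body and $A$ is a possibly empty disjunction of atoms.

Forward programs include classical metric logic. The classical models of $\varphi$ are the equilibrium models of the choice rules $\Box(\neg\neg p\to p)$ together with $\Box(\neg{\bullet}\top\wedge\neg\varphi\to\bot)$.

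**Theorem 3 (Forward programs).** Let $\Gamma$ be a forward program, and let $r\ge2$ bound the sharpness of the intervals of its binary operators. For every $\lambda$, some program of size $O(|\Gamma|\,\lambda\log\min\{\lambda,r\})$ encodes $\Gamma$ at length $\lambda$.

For intervals $[0..n]$, this is $O(|\Gamma|\lambda)$ for all $n$. Unlike Theorem 1, the statement does not cover arbitrary contexts, which may add future dependencies.

## 5 Lower Bounds

We use two theories. The first is the single rule

$$\gamma_n=\Box\big(\,(\neg{\bullet_{\le n}}\top\ \vee\ \Box_{\le n+1}\,{\bullet}\,\blacklozenge_{\le n}\,p)\ \to\ p\,\big).$$

Its first disjunct holds in the initial state and after a delay longer than $n$. Its second disjunct looks forward and then back again. The body is monotone in $p$, so each timing has exactly one equilibrium model, given by a least fixpoint. All intervals start at $0$, so $\gamma_n$ lies in the fragment of Diéguez et al. (2026).

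The second theory, for $I=[a..b]$, is the forward program

$$\Gamma_I=\{\ \Box(\neg\neg p\to p),\ \ \Box(\neg\neg q\to q),\ \ \Box(q\wedge\neg\blacklozenge_I\,p\to\bot)\ \}.$$

**Theorem 4 (Number of difference constraints).** There is a constant $c>0$ such that, for all $\lambda,n,r\ge2$:

1. every program encoding $\gamma_n$ at length $\lambda$ contains at least $c\,\lambda\log\min\{\lambda,n\}$ distinct difference constraints;
2. if $I$ has sharpness $r$, every program encoding $\Gamma_I$ at length $\lambda$ contains at least $c\,\lambda\log\min\{\lambda,r\}$ distinct difference constraints.

We first construct equilibrium models in which many pairs of states are tied to each other. An encoding must then either spend many constraints on reading their time points or connect the pairs by disjoint paths of constraints. Varying the pairing makes the second option as expensive as the first.

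**A family of timings.** For $\gamma_n$, put $a=b=n$ and $\delta=1$. For $\Gamma_I$, put $\delta=-1$. In both cases let $w=b-a+1$. Fix integers $K\ge2$ and $R\ge1$, let $D=R+w+2$, and assume

$$2KD\le a\qquad\text{and}\qquad 3K+3\le\lambda.\tag{2}$$

After position $0$, take $G=\lfloor(\lambda-1)/(3K+2)\rfloor$ consecutive *segments* of $3K+2$ positions. Given a *shift* $s\in[0..K)$, each segment consists, in this order, of

- *sources* numbered $0,\dots,K$;
- $s$ *fillers*;
- *targets* numbered $0,\dots,K$;
- $K-s$ further positions.

The sources, fillers and targets of a segment form a *cluster*. Positions in no cluster are *isolated*. For $i<K$, source $i$ and target $i$ of a cluster form a *critical pair*. There are $N=GK$ critical pairs. The positions of the sources do not depend on $s$.

Let $u\in[0..R)^N$ assign an offset to each critical pair. Within a cluster, write $u_0,\dots,u_{K-1}$ for these offsets and put $u_K=0$. The timing $\tau^{s,u}$ places

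$$\text{source }i\text{ at }\theta+iD+u_i,\qquad\text{filler }j\in[1..s]\text{ at }\theta+(K+j)D,\qquad\text{target }i\text{ at }\theta+iD+u_i+a.$$

The base time $\theta$ of each cluster and the times of the isolated positions do not depend on $u$. We choose them so that any two positions not in a common cluster are more than $b+2$ apart. By (2), consecutive positions of a cluster are at least $w+2$ and at most $a-3$ apart.

A *perturbation* of $\tau$ is a timing $k\mapsto\tau(k)+\varepsilon_k-\varepsilon_0$ with $\varepsilon\in\{0,1\}^\lambda$.

**Lemma 4.** For each of the two theories and each shift $s$, there is a sequence $T^s$ with the following properties for all $u$.

1. $(T^s,T^s,\tau^{s,u})$ is an equilibrium model.
2. If some critical pair has distance $a+\delta$ in a perturbation $\tau'$ of $\tau^{s,u}$, then $(T^s,T^s,\tau')$ is not an equilibrium model.

**Lemma 5.** Consider a multigraph with $m$ edges and $N$ distinguished vertices. Suppose there are $K\ge4$ families, each of at least $N/2$ vertex-disjoint paths starting at distinguished vertices, and no path belongs to two families. Then $m\ge\frac N8\log\frac K4$.

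*Proof of Theorem 4.* Let $P$ be an encoding with $m$ distinct constraints. Let $h=n$ in case 1 and $h=r$ in case 2, so that $a/w\ge h-2$. Put

$$K=R=\min\{\lfloor\lambda/3\rfloor-1,\ \lfloor\sqrt{h-2}/2\rfloor\}.$$

Suppose first that $K<8$, so that $\min\{\lambda,h\}$ is bounded by an absolute constant. Both theories have equilibrium models. Every $t_k$ with $k\ge1$ must occur in a constraint, since otherwise its value could be made negative. So $m\ge(\lambda-1)/2$, which suffices.

Now let $K\ge8$. Condition (2) holds, because $2K(K+w+2)\le4K^2w\le a$. Moreover, $N\ge(\lambda-1)/8$ and $\min\{\lambda,h\}=O(K^2)$. It therefore suffices to refute the assumption

$$m<\tfrac N8\log\tfrac K4.\tag{3}$$

Let $\mathcal G$ be the multigraph whose vertices are the variables, with an edge between $x$ and $y$ for each constraint $x-y\le d$ of $P$. Fix $s$. For each $u$, choose an equilibrium model of $P$ that projects to $(T^s,T^s,\tau^{s,u})$, and let $v_u$ be its valuation. Call a constraint $x-y\le d$ *tight* if $v_u(x)-v_u(y)\in\{d,d+1\}$. A *component* is a connected component of the subgraph formed by all vertices and the tight edges. We identify position $k$ with the vertex $t_k$.

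*The two positions of a critical pair lie in one component.* Add $1$ to all variables of one component, and then translate all variables so that $t_0=0$. A constraint whose difference changes has exactly one end in the component. It is thus not tight, and it keeps its truth value. The result is again an equilibrium model of $P$, and its timing is a perturbation of $\tau^{s,u}$. If a critical pair met two components, moving a suitable one of them would give it distance $a+\delta$. This contradicts Lemma 4.

*For some $u$, the critical pairs lie in more than $N/2$ components.* Record for each constraint whether its difference is $d$, $d+1$ or neither. This pattern determines the components and all differences inside them. Hence $u$ is determined by the pattern and by the offset of the first critical pair of each component that has one. At most $3^mK^{N/2}$ vectors $u$ therefore have their critical pairs in at most $N/2$ components. By (3), this number is less than $K^N$.

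For each of the $K$ shifts, we thus obtain more than $N/2$ vertex-disjoint paths in $\mathcal G$, each leading from a source to its target. Paths from the same source for different shifts end at different vertices. Lemma 5 now contradicts (3). ∎

The proof uses only one property of $P$: whether an interpretation is accepted depends on its valuation only through the truth values of the constraints. It therefore applies equally to programs with aggregates and to quantifier-free formulas of integer difference logic. In particular, part 2 is a lower bound for bounded model checking of the classical formula $\Box(q\to\blacklozenge_Ip)$ in that logic.

**Eliminating future dependencies.** The programs of Section 4 are built for a given length. Incremental solvers rather repeat the same rules at every step.

**Definition 3 (Stepwise program).** A *stepwise program* has finitely many atoms and integer variables per state, among them the time $t$. It consists of *initial*, *dynamic* and *final* rules. Dynamic rules refer to the current and the previous state, and the other rules only to the current state. Constraints may also mention $t_0$.

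At length $\lambda$, initial rules are instantiated at step $0$, dynamic rules at steps $1,\dots,\lambda-1$, and final rules at step $\lambda-1$. The program is *present-centered* if no atom of the previous state occurs unnegated in a head. Its size is its number of symbols, each numeral counting as one.

By Theorem 4 with $\lambda=n$, every stepwise program that encodes $\gamma_n$ at all lengths has size $\Omega(\log n)$. So no translation into this format has size independent of the unit of time. The rules of Diéguez et al. (2026) for the next operator have previous-state atoms in their heads. If such heads are excluded, the lower bound becomes exponentially larger.

**Theorem 5 (Present-centered programs).** Every present-centered stepwise program that encodes $\gamma_n$ at all lengths has size $\Omega(\sqrt{n/\log n})$.

With numbers written in binary, $\gamma_n$ has length $O(\log n)$. Hence there is no polynomial-size translation from metric formulas to present-centered stepwise programs. This holds even for intervals starting at $0$, and even with auxiliary integer variables and arbitrarily large constants in the target.

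## 6 Conclusion

Over finite strict traces, a metric formula of bounded size costs $\Theta(\log\min\{\lambda,n\})$ difference constraints per state in the worst case. The upper bound covers arbitrary intervals and dynamic operators, and it holds in every context. The lower bound already holds for one positive rule with deadlines, although forward programs with deadlines need only constantly many constraints per state. Compiling that rule into a present-centered stepwise program takes exponential size.

Several questions remain. We have not shown that the dependence on $|\varphi|$ is optimal, or that the bound of Theorem 5 is tight. Our lower bounds do not cover general linear constraints. We have also not implemented the translations. Theorem 1 uses only Batcher's merging networks, which makes it the natural candidate for a comparison with existing encodings.

## Appendix A. Proofs

### A.1 Proofs of Section 3

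**Proof of Lemma 1.** The rules of a gate hold exactly when the new symbol has the prescribed value. This is immediate for $\wedge$ and $\vee$. For $\to$, the first rule says $\ell\le(\alpha\to\beta)$. If $\alpha=0$, $\beta=2$ or $\alpha=\beta=1$, then the second, third or fourth rule, respectively, forces $\ell=2$. If $\alpha>\beta$, the first and third rules force $\ell=\beta$. In each case, the forced value satisfies all four rules. For the last gate, note that for a constraint $c$, the rule $\alpha\to c$ holds iff $\alpha=0$ or $c$ is true. Likewise, $\neg\alpha\to c$ holds iff $\alpha\neq0$ or $c$ is true.

Each trace thus has exactly one extension that satisfies the rules of the gates. This proves the first claim.

Let $(H',T',v)$ be the extension of $(H,T,\tau)$. Double negation commutes with the connectives and does not affect the test $\alpha\ne0$. By induction on the gates, $(T',T',v)$ is the extension of $(T,T,\tau)$. So $T'$ and $v$ depend only on $T$ and $\tau$, and $H'=T'$ iff $H=T$. The bijection therefore matches the non-total traces below $(T,T,\tau)$ with the non-total models below $(T',T',v)$. This proves the second claim. ∎

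**Proof of Lemma 2.** First let $I=[a..b]$. We begin with a circuit of size $O(c\lambda\log\lambda)$.

Call position $0$ a *leader*. Call $k>0$ a leader if $\tau(k)$ exceeds the time of the previous leader by more than $b-a$. A scan that stores the time of the latest leader finds them with $O(\lambda)$ gates. For every $k$, exactly one leader $l$ satisfies

$$0\le\tau(k)-\tau(l)\le b-a,\tag{4}$$

namely the last leader $l\le k$.

Form three lists of records:

- $o_k$, with key $(\tau(k)+a,0)$ and content $\mathbf 1$;
- $d_k$, with key $(\tau(k),1)$ and content $g_k$;
- $c_k$, with key $(\tau(k)+b,2)$ and content $\mathbf 1$.

Mark $c_k$ if $k$ is a leader. Each list is sorted and all keys are distinct, so two merging networks sort the $3\lambda$ records.

In the result, $d_j$ lies between $o_k$ and $c_k$ iff $\tau(j)-\tau(k)\in I$. A record $c_l$ lies after $o_k$ and not after $c_k$ iff (4) holds. So exactly one marked record lies in this range.

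Let $h_i$ be the content at sorted position $i$. Put $x_{3\lambda}=y_{-1}=\mathbf 1$. If record $i$ is marked, let $x_i=y_i=\mathbf 1$. Otherwise, let

$$x_i=h_i\,x_{i+1},\qquad y_i=y_{i-1}\,h_i.$$

If $o_k$ and $c_k$ are at positions $i$ and $i'$, then $W_k^I=x_i\,y_{i'}$. We send all $x_i,y_i$ back through the networks and perform these $\lambda$ multiplications.

If $\lambda>n$, divide the positions into blocks of length $n$, the last one possibly shorter. By strictness, the factors of $W^I_k$ have indices in $[k..k+n]$. So it suffices to apply the construction to each block together with its successor. This takes $O((\lambda/n)\cdot c\,n\log n)$ gates.

Finally, let $I=[a..\omega)$. A scan computes the suffix products $Z_j=g_j\cdots g_{\lambda-1}$, with $Z_\lambda=\mathbf 1$. If $a=0$, then $W_k^I=Z_k$. Otherwise $W_k^I=Z_{j+1}$, where $j$ is the last position with $\tau(j)-\tau(k)<a$. Adjoin a new unit $e$ to the set of elements, and define $x*e=x$ and $x*y=y$ for $y\ne e$. With one additional two-valued coordinate, this is a monoid of cost $O(c)$. In it, the window products over $[0..a-1]$ of the sequence $(Z_{j+1})_{j<\lambda}$ are the required values. ∎

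**Proof of Lemma 3.** By strictness, we may remove $0$ from $I$. If nothing remains, all values are $0$. Otherwise the sharpness is still at most $r$, and $a=\min I\ge1$.

Let $J_k$ be the set of all $j<k$ such that $\beta_j$ holds and $\alpha_i$ holds for $j<i<k$. Then $\sigma^I_k$ is true iff both of the following hold:

(i) some $j\in J_k$ has $\tau(k)-\tau(j)\ge a$;

(ii) some $j'$ satisfying $\beta_{j'}$ has $\tau(k)-\tau(j')\in I$.

Necessity is clear. For sufficiency, $\max\{j,j'\}$ is a witness.

For (i), put $f_0=\bot$ and $e_0=t_0$, and let

$$f_{k+1}=(f_k\wedge\alpha_k)\vee\beta_k,\qquad e_{k+1}=\text{if }f_k\wedge\alpha_k\text{ then }e_k\text{ else }t_k.$$

By induction, $f_k$ says that $J_k\ne\emptyset$, and in that case $e_k=\tau(\min J_k)$. So (i) is $f_k\wedge(e_k-t_k\le-a)$. If $I$ is unbounded, (i) implies (ii) and we are done.

For (ii), let $I=[a..b]$ and $w=b-a+1$. Divide the positions satisfying $\beta$ into groups from left to right. Such a position opens a new group if it is the first one, or if it lies at least $w$ time units after the opener of the current group. *Keep* only the first and the last member of each group. A forward scan finds the openers, and a backward scan finds the last members, with $O(\lambda)$ gates.

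For the first and last members $j_1,j_2$ of a group, the sets $\tau(j_1)+I$ and $\tau(j_2)+I$ overlap. Their union thus contains $\tau(j)+I$ for every member $j$. So we may restrict (ii) to kept positions. Any $b+1$ consecutive time points contain at most $r$ openers, and hence at most $2r+1$ kept positions.

Divide the trace into blocks of $r$ positions, the last one possibly shorter. Give each position a record with its time and a flag saying whether it is kept. If there are several blocks, each also receives a list of $2r+1$ records. The list holds the last $2r+1$ kept positions before the block, padded with unflagged records if there are fewer. By the preceding count, it includes every earlier kept position that can witness (ii) inside the block. To obtain the next list, sort the current list and the records of the block by flag and time, and take the largest $2r+1$.

To decide (ii) in a block, give the records of the block and of its list the keys $(\text{time}+a,0)$. Add a query with key $(\tau(k),1)$ for each $k$ in the block, and sort. Condition (ii) holds at $k$ iff some flagged record precedes the query and the last such record has time at least $\tau(k)-b$. One scan decides this, and we send the answers back.

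Each of the $\lceil\lambda/r\rceil$ blocks needs at most two sorting networks on $O(\min\{\lambda,r\})$ records. This gives the bound. ∎

### A.2 Proofs of Section 4

**Proof of Theorem 2.** By Lemma 1, it suffices to compute the value of a modality from those of its argument $\psi$ and its tests.

Push converse down to the steps, and turn $\rho$ into an automaton with $q$ states, an initial state $\iota$ and a final state $f$. Its transitions are forward steps, backward steps and tests, with empty transitions read as $\top?$. The number $q$ is linear in the size of $\rho$, counting each test as one symbol.

We use $q\times q$ matrices with the max–min product. Let $F$ and $B$ have entry $2$ for the forward and backward transitions, respectively, and $0$ elsewhere. Let $E_k(x,y)$ be the largest value at $k$ of a test from $x$ to $y$. The value of a walk of the automaton on the trace is the least value of its transitions. Let $R_{k,j}(x,y)$ be the largest value of a walk from state $x$ at position $k$ to state $y$ at position $j$. Then $\rho(k,j)=R_{k,j}(\iota,f)$.

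Following Shepherdson (1959), we first summarize the walks that return to their starting position:

$$L_k=(E_k\vee BL_{k-1}F)^*,\qquad L'_k=(E_k\vee FL'_{k+1}B)^*,\qquad C_k=(L_k\vee L'_k)^*,$$

where $L_{-1}$ and $L'_\lambda$ are zero matrices. By induction, $L_k$ describes the walks from $k$ to $k$ within positions $\le k$, and $L'_k$ those within positions $\ge k$. Hence $C_k=R_{k,k}$. Products and closures take $O(q^3)$ gates each, the latter by Warshall's algorithm.

Put $A_k=C_kF$. Cutting a walk at its first visits to $k+1,\dots,j$ shows that

$$R_{k,j}=A_k\cdots A_{j-1}C_j\qquad(j\ge k).\tag{5}$$

For $\langle\rho\rangle_I\psi$, let $g_j=(A_j,z_j)$ with $z_j(x)=C_j(x,f)\wedge[\![\psi]\!]_j$. Use the product

$$(A,z)(A',z')=(AA',\ z\vee Az').$$

For $[\rho]_I\psi$, let $z_j(x)=C_j(x,f)\to[\![\psi]\!]_j$. Use the product

$$(A,z)(A',z')=(AA',\ z\wedge(A\Rightarrow z')),\quad\text{where }(A\Rightarrow z)(x)=\bigwedge_y\big(A(x,y)\to z(y)\big).$$

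Both are monoids of cost $O(q^3)$. Their units consist of the identity matrix and the constant vector $0$ or $2$, respectively. For associativity of the second, note that $A\Rightarrow\cdot$ preserves conjunctions and that $(AA')\Rightarrow z=A\Rightarrow(A'\Rightarrow z)$. These identities hold in every Heyting algebra.

Suppose that $I\cap\mathbb N$ is nonempty, with minimum $a$. Let $A$ be the matrix of $W_k^{[0..a-1]}$ and $z$ the vector of $W_k^{I\cap\mathbb N}$. By (5), the positions $j\ge k$ contribute $(Az)(\iota)$ to the diamond and $(A\Rightarrow z)(\iota)$ to the box. The positions $j\le k$ are treated in mirrored form. The two contributions are joined by $\vee$ for the diamond and by $\wedge$ for the box.

By Lemma 2, the modality costs $O(q^3\lambda\log\min\{\lambda,n\})$ gates. The numbers $q$ sum to $O(|\varphi|)$. ∎

**Proof of Theorem 3.** For a subformula $\chi$, write $\hat\chi_k=\neg\neg[\![\chi]\!]_k$ for its classical value. Let $\epsilon_I$ be $\top$ if $0\in I$, and $\bot$ otherwise. The classical value of $\chi\,\mathsf S_I\,\psi$ at $k$ is

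$$(\epsilon_I\wedge\hat\psi_k)\vee(\hat\chi_k\wedge\sigma^I_k(\hat\chi,\hat\psi)).$$

Trigger is classically dual to since, and until and release are their mirror images. So Lemma 3 computes all $\hat\chi_k$ within the stated bound.

For a trace $M=(H,T,\tau)$, let $M^k$ be obtained by replacing $H_j$ with $T_j$ for all $j\ne k$. For a body $B$, let $\tilde B_k$ be its value at $k$ in $M^k$.

For fixed $T$ and $\tau$, the value of a body at $j$ is monotone in $H$ and depends only on $H_0,\dots,H_j$. In $M^k$, bodies therefore have their classical values at all $j<k$. So $\tilde B_k$ can be computed by recursion on $B$. It is $p_k$ if $B=p$, and it commutes with $\wedge$ and $\vee$. It is $\hat B_k$ if $B$ is negated or begins with $\bullet_I$. For $B=\chi\,\mathsf S_I\,\psi$ and $B=\chi\,\mathsf T_I\,\psi$, it is, respectively,

$$(\epsilon_I\wedge\tilde\psi_k)\vee(\tilde\chi_k\wedge\sigma^I_k(\hat\chi,\hat\psi))\qquad\text{and}\qquad(\neg\epsilon_I\vee\tilde\psi_k)\wedge(\tilde\chi_k\vee\neg\sigma^I_k(\neg\hat\chi,\neg\hat\psi)).$$

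Let the output be the conjunction of $\tilde B_k\to[\![A]\!]_k$ over all $k$ and all $\Box(B\to A)\in\Gamma$. Let $\mathfrak S$ be the set of traces on which it has value $2$. By Lemma 1, it remains to show that $\mathfrak S$ and $\mathrm{MHT}(\Gamma,\lambda)$ have the same equilibrium models.

They contain the same total traces. Monotonicity gives $[\![B]\!]_k\le\tilde B_k$, so $\mathfrak S\subseteq\mathrm{MHT}(\Gamma,\lambda)$.

Conversely, let $M=(H,T,\tau)$ be a non-total model of $\Gamma$, and let $k$ be least with $H_k\ne T_k$. Then $M^k$ is non-total, and we claim that $M^k\in\mathfrak S$. Its conjuncts for position $k$ hold because $M^k$ and $M$ agree up to $k$. Its other conjuncts have the same values as in the total model $(T,T,\tau)$. So a total trace has a smaller trace below it in one set iff it has one in the other. ∎

### A.3 Proofs of Section 5

**Proof of Lemma 4.** A perturbation changes each distance by at most $1$.

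*The theory $\Gamma_I$.* Let $T^s$ make $p$ true exactly at the sources and $q$ exactly at the targets. Each target lies $a$ time units after its source, so this is a model. The choice rules put every total model in equilibrium.

Now suppose that target $i$ lies $a-1$ time units after source $i$ in $\tau'$. Later sources of the cluster are even closer to it. All earlier sources are at distance at least $b+2$. Hence $\blacklozenge_Ip$ is false at target $i$, and the trace is not a model.

*The rule $\gamma_n$, part 1.* Let $T^s$ make $p$ true everywhere. This is a model. Take any model $(H,T^s,\tau)$ with $\tau=\tau^{s,u}$. The first disjunct forces $p\in H_k$ at isolated positions and at the first position of each cluster.

Suppose that $p\in H_k$ and that $k$ and $k+1$ lie in one cluster. Consider any $j\ge k+1$ with $\tau(j)-\tau(k+1)\le n+1$. This position lies in the same cluster. We claim that $\tau(j-1)-\tau(k)\le n$.

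- If $k$ is source $i$ with $i<K$, then $k+1$ is source $i+1$. So $j$ is not after target $i+1$, and $j-1$ is not after target $i$, whose time is $\tau(k)+n$.
- Otherwise $k$ is not before source $K$, and the cluster ends by time $\tau(k)+n$.

Thus $\bullet\blacklozenge_{\le n}p$ has value $2$ at every such $j$. The second disjunct has value $2$ at $k+1$, so $p\in H_{k+1}$. By induction, $H=T^s$.

*The rule $\gamma_n$, part 2.* Suppose that source $i$ and target $i$ of some cluster, with $i<K$, have distance $n+1$ in $\tau'$. Obtain $H$ from $T^s$ by removing $p$ from all positions of this cluster after source $i$. To see that $(H,T^s,\tau')$ is a model, it suffices to show that the body has value at most $1$ at each such position $k$.

The delay before $k$ is at most $n$, so the first disjunct has value $0$. Let $j$ be the later of $k$ and target $i+1$. Since $k$ is not before source $i+1$, we have $\tau'(j)-\tau'(k)\le n+1$. Position $j-1$ lies in the cluster and is not before target $i$. The last position up to $j-1$ where $H$ contains $p$ is source $i$, at distance at least $n+1$. So $\blacklozenge_{\le n}p$ has value at most $1$ at $j-1$, and the second disjunct has value at most $1$ at $k$. ∎

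**Proof of Lemma 5.** We may delete loops. Let the *weight* of a path be the sum of the degrees of its vertices. Consider a random walk that, at a vertex $x$, chooses uniformly between stopping and its $\deg x$ edges. It traces a given path $\pi$ from its starting vertex and then stops with probability

$$\prod_{x\in\pi}\frac1{\deg x+1}\ \ge\ 2^{-\mathrm{weight}(\pi)}.$$

These events are disjoint for different paths. So at most $K/4$ paths from any one vertex have weight below $\log(K/4)$.

The families contain at least $KN/2$ distinct paths. At least $KN/4$ of them therefore have weight at least $\log(K/4)$, and some family contains $N/4$ of those. Its paths are vertex-disjoint, so their weights sum to at most $2m$. Hence $2m\ge\frac N4\log\frac K4$. ∎

**Proof of Theorem 5.** Let the program have size $S$, and assume $n\ge20$. Use the timings of Section 5 with $R=2$, $K=\lfloor n/10\rfloor$, $\lambda=3K+3$ and $s=0$. Then $D=5$, condition (2) holds, and there is one cluster. For each $u\in\{0,1\}^K$ with exactly $\lfloor K/2\rfloor$ ones, choose an equilibrium model $M_u$ that projects to $(T^0,T^0,\tau^{0,u})$. Let $v_u$ be its valuation.

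*Equilibrium is a local property.* This is an instance of splitting (Lifschitz and Turner 1994). A total model fails to be in equilibrium iff, for some $k$, the rules of step $k$ remain satisfied when a nonempty set of atoms of state $k$ is removed from $H$. For one direction, take the first state where a smaller model differs. For the other, the rules of step $k+1$ also remain satisfied, since atoms of state $k$ occur in them only in bodies or under negation.

Being an equilibrium model is thus a conjunction of one condition per step. The condition for step $k$ depends only on the atoms of states $k-1$ and $k$ and on the truth values of the constraints of step $k$.

*The information that crosses a cut.* Let $l$ be the position of source $K$. Let $X$ consist of $t_0$ and the variables of state $l$, so that $|X|\le S+2$. Define a system $\Sigma_u$ of inequalities as follows.

- For each constraint $x-y\le d$ of a step after $l$, include it if $v_u$ satisfies it. Otherwise include $y-x\le-d-1$.
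- For each $k>l$, include the two *timing inequalities* that express $t_k-t_0=\tau^{0,u}(k)$.

View the inequalities as weighted directed edges. Such a system has an integer solution iff it has no negative cycle (see Dechter et al. 1991). Call a simple path *external* if it joins two distinct vertices of $X$ and has no inner vertex in $X$. Summing along it gives an inequality between two variables of $X$.

An integer assignment to $X$ with $t_0=0$ extends to a solution of $\Sigma_u$ iff it satisfies the inequalities of all external paths. Necessity is clear. For sufficiency, add edges fixing the differences within $X$. A simple cycle without new edges is nonnegative, as $v_u$ solves $\Sigma_u$. Any other simple cycle consists of new edges and external paths. The assignment satisfies all of these, so the cycle is nonnegative too.

An external path uses at most one timing inequality, because each of them is incident with $t_0$. Over all $u$, these inequalities have at most $4\lambda$ different weights. The stepwise program has at most $S$ occurrences of constraints. Each has at most $\lambda$ instances, of weight $d$ or $-d-1$. So the weights of all external paths lie in a set $E$, independent of $u$, with

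$$|E|\le(4\lambda+1)(\lambda+1)^{2S}.$$

Let the *type* of $u$ consist of the true atoms of state $l$ in $M_u$ and the truth values under $v_u$ of all inequalities $x-y\le e$ with distinct $x,y\in X$ and $e\in E$. An arrangement of $h$ hyperplanes in $\mathbb R^d$ has at most $(h+1)^d$ regions. Applied to the hyperplanes $x-y=e+\frac12$, this bounds the number of types by

$$2^{S+1}\,(|X|^2|E|+1)^{|X|}=2^{O(S^2\log n)}.$$

*Distinct vectors have distinct types.* Suppose that $u\ne u'$ have the same type. Then the restriction of $v_u$ to $X$ satisfies the inequalities of the external paths of $\Sigma_{u'}$, so it extends to a solution of $\Sigma_{u'}$. Take the states up to $l$ from $M_u$. For later states, take the atoms from $M_{u'}$ and the variables from this solution. Every step satisfies its local condition, so the result is an equilibrium model.

In this model, $p$ is true everywhere, the sources have offsets $u$, and the targets have offsets $u'$. Its timing is therefore a perturbation of the timing with all offsets $0$. Since $u$ and $u'$ have equally many ones, some $i$ has $u_i=0$ and $u'_i=1$. This critical pair has distance $n+1$, contradicting Lemma 4.

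Hence $\binom K{\lfloor K/2\rfloor}\le2^{O(S^2\log n)}$, and so $S=\Omega(\sqrt{n/\log n})$. ∎
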